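\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rx}{\mathbb{R}}
\newcommand{\Co}{\mathcal{C}_0}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{\textbf{Optimal Thresholding of Jump Diffusion Processes:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Figueroa-L\'opez, Li, and Nisen showed that, for a jump diffusion sampled at a high
enough frequency, the expected number of jump misclassifications is a quasi-convex
function of the threshold, and they expanded its unique minimizer to second order. We
give a short, self-contained proof of both results. A Wronskian identity reduces
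quasi-convexity, for all thresholds and all weights at once, to the positivity of one
Gaussian integral, and this follows from dominated convergence. The expansion is then
read off from the same monotone likelihood ratio. The proof needs weaker assumptions
than the original one and improves the remainder from $o(h^{1/2+\alpha})$,
$\alpha<1/2$, to the sharp order $O(h)$, where $h$ is the sampling step.
\end{abstract}

\section{Introduction}

This note is about detecting the jumps of a discretely observed process
\begin{equation}\label{eq:model}
X_t:=\int_0^t\gamma_u\,du+\int_0^t\sigma_u\,dW_u+\sum_{j=1}^{N_t}\zeta_j .
\end{equation}
Here the Brownian motion $W$, the Poisson process $N$ with rate
$\{\lambda_t\}_{t\ge0}$, and the i.i.d.\ jump sizes $\zeta_j$ with density $f$ are
mutually independent. The threshold method of \citet{Mancini2001,Mancini2009} reports a
jump in $(t,t+h]$ when $|X_{t+h}-X_t|$ is larger than a level $B$.

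To choose $B$, \citet{FLN2013} proposed minimizing the expected number of misclassified
intervals. For a L\'evy process without drift, they proved that this loss is
quasi-convex and that its minimizer behaves like $\sqrt{3\sigma^2h\log(1/h)}$. A
mean-square criterion was studied by \citet{FLM2017}. \citet[Theorems 2.1 and
2.2]{FLLN} proved quasi-convexity with a drift and time-dependent coefficients, and
found the second-order approximation of the minimizer on which their estimation
algorithm is built. These two theorems are our subject. We know of no proof of them
other than the original one.

The difficulty comes from the drift. The sign of the derivative of the loss is governed
by a likelihood ratio, which is a mixture over $y$ of the functions
$x\mapsto\cosh(xy)/\cosh(ax)$, where $a$ is the standardized drift. These functions
increase when $|y|>|a|$ but decrease when $|y|<|a|$. \citet{FLLN} split the mixture
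accordingly, remove a further buffer interval, bound the derivative of a quotient of
hyperbolic cosines in several regimes, and show that a gain of order $h^{3/2}$
outweighs a loss of order $h^2$. For the expansion, they first prove that the minimizer
tends to zero, by comparison with power thresholds, and then refine a fixed-point
equation in stages.

We take the likelihood ratio and its hyperbolic form from their paper, but we do not
split the mixture. We apply the operator $d^2/dx^2-a^2$, which annihilates the
denominator, to the numerator. The result is positive everywhere as soon as it is
positive at $x=0$, so only the sign of one number has to be checked. For the expansion,
we evaluate the ratio near the claimed answer and let monotonicity locate the root, so
no preliminary bound on the minimizer is needed.

The tools are classical. The Wronskian step is the comparison argument of
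\citet{Sturm}, and the pointwise inequality before it is the one behind Chebyshev's
inequality for similarly ordered functions \citep[Section 2.17]{HLP}. For general rules
on monotone quotients, see \citet{BK1955}, \citet{Pinelis2002}, and
\citet{Derbazi2026}. Our contribution is the reduction of the threshold problem to a
single sign. No result from these papers is used in the proofs.

Section \ref{sec:framework} lists the assumptions, Section \ref{sec:results} states the
theorems, and Section \ref{sec:conclusion} concludes. The proofs are in Appendix
\ref{sec:proofs}.

\section{The Optimal Threshold}

\subsection{Framework and Assumptions}\label{sec:framework}

We work with the model \eqref{eq:model} under the following conditions.

\begin{assumption}\label{as:coef}
The functions $\gamma:[0,\infty)\to\Rx$ and $\sigma,\lambda:[0,\infty)\to(0,\infty)$
are deterministic and measurable, and $\gamma$, $\sigma$, $1/\sigma$, $\lambda$,
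$1/\lambda$ are bounded on bounded intervals.
\end{assumption}

\begin{assumption}\label{as:density}
The density $f$ is bounded and has one-sided limits $f(0^\pm)$, not both zero.
\end{assumption}

The next condition is used only for the expansion of the optimal threshold.

\begin{assumption}\label{as:lip}
As $z\downarrow0$, $f(\pm z)=f(0^\pm)+O(z)$.
\end{assumption}

Each assumption is implied by the one with the same number in \citet{FLLN}, where, in
addition, $\gamma$ is positive, $\sigma$ is continuous, and $f$ is $C^1$ up to the
origin from each side. As in that paper, we put\footnote{\citet{FLLN} write
$f=pf_+$ on $[0,\infty)$ and $f=qf_-$ on $(-\infty,0)$. They define $\Co(f)$ by the same
limit, but their evaluation of it as $pf_+(0)+qf_-(0)$ lacks a factor $1/2$.}
\[
\Co(f):=\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}
\int_{-\varepsilon}^{\varepsilon}f(z)\,dz=\frac{f(0^+)+f(0^-)}2>0
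\]
and
\[
\bar\gamma_{t,h}:=\frac1h\int_t^{t+h}\gamma_u\,du,\qquad
\bar\sigma^2_{t,h}:=\frac1h\int_t^{t+h}\sigma_u^2\,du,\qquad
\bar\lambda_{t,h}:=\frac1h\int_t^{t+h}\lambda_u\,du .
\]
We write $Z$ for a standard normal variable, $\phi$ for its density, and $\phi_{t,h}$
for the normal density with mean $h\bar\gamma_{t,h}$ and variance
$h\bar\sigma_{t,h}^2$.

\subsection{The Optimal Threshold and Its Expansion}\label{sec:results}

If a false alarm costs $1$ and a missed jump costs $w>0$, then the expected cost of
using the threshold $B\in[0,\infty)$ on $(t,t+h]$ is
\[
L_{t,h}(B;w):=\Px\big(|X_{t+h}-X_t|>B,\ N_{t+h}=N_t\big)
+w\,\Px\big(|X_{t+h}-X_t|\le B,\ N_{t+h}\ne N_t\big).
\]
Recall that a function on an interval is quasi-convex if its sublevel sets are
intervals. Our first statement contains Theorem 2.1 of \citet{FLLN}.

\begin{theorem}[\textbf{Uniform Quasi-Convexity}]\label{thm:qc}
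Let Assumptions \ref{as:coef} and \ref{as:density} hold and fix $T>0$. There is
$h_0>0$ with the following property. For every $t\in[0,T]$, $h\in(0,h_0]$, and $w>0$,
there is $B^*_{t,h}\in[0,\infty)$ such that $L_{t,h}(\,\cdot\,;w)$ is strictly
decreasing on $[0,B^*_{t,h}]$ and strictly increasing on $[B^*_{t,h},\infty)$. In
particular, the loss is quasi-convex and $B^*_{t,h}$ is its only global minimizer.
\end{theorem}

For the second statement, which corresponds to their Theorem 2.2, take $w=1$ and define
\begin{align*}
\psi_{t,h}(B)&:=\sum_{k\ge1}\frac{(h\bar\lambda_{t,h})^k}{k!}
\big[\phi_{t,h}*f^{*k}(B)+\phi_{t,h}*f^{*k}(-B)\big],\\
B^{*2}_{t,h}&:=\sqrt h\,\bar\sigma_{t,h}\Big[3\log(1/h)
-2\log\big(\sqrt{2\pi}\,\Co(f)\,\bar\sigma_{t,h}\bar\lambda_{t,h}\big)\Big]^{1/2}.
\end{align*}

\begin{theorem}[\textbf{Fixed-Point Equation and Expansion}]\label{thm:exp}
Let Assumptions \ref{as:coef}--\ref{as:lip} hold, let $w=1$, and fix $T>0$. There is
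$h_0>0$ such that, for $t\in[0,T]$ and $h\in(0,h_0]$,
\begin{equation}\label{eq:fixed}
B^*_{t,h}=h\bar\gamma_{t,h}+\sqrt{2h\bar\sigma_{t,h}^2}
\left[\log\Big(1+e^{-2B^*_{t,h}\bar\gamma_{t,h}/\bar\sigma^2_{t,h}}\Big)
-\log\Big(\sqrt{2\pi h\bar\sigma^2_{t,h}}\;\psi_{t,h}(B^*_{t,h})\Big)\right]^{1/2}.
\end{equation}
Moreover, uniformly in $t\in[0,T]$,
\begin{equation}\label{eq:exp}
B^*_{t,h}=B^{*2}_{t,h}+O(h),\qquad h\to0 .
\end{equation}
Replacing $\bar\sigma_{t,h},\bar\lambda_{t,h}$ by $\sigma_t,\lambda_t$ changes
$B^{*2}_{t,h}$ by
\begin{equation}\label{eq:spot}
O\Big(\big(|\bar\sigma^2_{t,h}-\sigma_t^2|+|\bar\lambda_{t,h}-\lambda_t|\big)
\sqrt{h\log(1/h)}\Big),
\end{equation}
again uniformly. In particular, if $\sigma^2,\lambda\in C^1((0,T))$, then
\eqref{eq:exp} holds with these spot values at each $t\in(0,T)$.
\end{theorem}

\begin{remark}\label{rem:sharp}
The remainder in \citet{FLLN} is $o(h^{1/2+\alpha})$ for every $\alpha\in(0,1/2)$, which
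follows from \eqref{eq:exp}. The order $O(h)$ cannot be improved in general. Indeed, if
the limits $f'(0^\pm):=\lim_{z\to0^\pm}(f(z)-f(0^\pm))/z$ exist, as they do under the
assumptions of that paper, then
\begin{equation}\label{eq:third}
B^*_{t,h}=B^{*2}_{t,h}-\frac{f'(0^+)-f'(0^-)}{2\Co(f)}\,\bar\sigma^2_{t,h}\,h+o(h).
\end{equation}
\end{remark}

\begin{remark}
If $\sigma^2$ and $\lambda$ are locally H\"older of every order below $1/2$, then
\eqref{eq:spot} is $o(h^{1/2+\alpha})$ for all $\alpha<1/2$, which recovers Remark 2.3
of \citet{FLLN}. Under their hypothesis that $\sigma^2,\lambda$ are $C^1$ on $(0,T)$ and
continuous on $[0,T]$, the assertion about spot values has to be read for $t\in(0,T)$.
To see this, take $t\in\{0,T\}$, $\gamma\equiv\lambda\equiv1$, and
$\sigma_u^2=1+(u-t)_+^{1/4}$. Then $\bar\sigma^2_{t,h}=1+\frac45h^{1/4}$, and the
replacement changes $B^{*2}_{t,h}$ by an amount asymptotic to
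$\frac25h^{3/4}\sqrt{3\log(1/h)}$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

The shape of the misclassification loss is controlled by one number, the Gaussian
integral $\Delta$ of Lemma \ref{lem:key} below. It converges to $\Co(f)$, the same
constant that enters the second-order threshold. The lemma itself is not asymptotic, so
it can also be used to check quasi-convexity at a given sampling frequency. A natural
next case is that of jump densities that vanish at the origin. There $\Delta$ tends to
zero and its sign requires a finer analysis.

\appendix
\section{Proof of the Main Results}\label{sec:proofs}

Both theorems rest on the following lemma.

\begin{lemma}\label{lem:key}
Let $a\in\Rx$ and let $\rho:\Rx\to[0,\infty)$ be bounded and measurable. If
$\Delta:=\Ex[(Z^2-a^2)\rho(Z)]>0$, then
\[
x\longmapsto\frac{\Ex[\cosh(xZ)\rho(Z)]}{\cosh(ax)}
\]
is continuous and strictly increasing on $[0,\infty)$, and tends to $\infty$.
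\end{lemma}

\begin{proof}
Call the numerator $M(x)$ and the denominator $c(x)$. As $\rho$ is bounded, $M$ is
smooth and may be differentiated under the expectation. The product
$(Z^2-a^2)(\cosh(xZ)-\cosh(ax))$ is never negative, so
\[
M''(x)-a^2M(x)=\Ex\big[(Z^2-a^2)\cosh(xZ)\rho(Z)\big]\ge\Delta\,c(x)>0 .
\]
Since $c''=a^2c$, the Wronskian $M'c-Mc'$ has derivative $c\,(M''-a^2M)>0$. It vanishes
at $0$, so $(M/c)'>0$ on $(0,\infty)$. Finally, $\Delta>0$ forces the event
$\{|Z|>|a|,\ \rho(Z)>0\}$ to have positive probability. On this event
$\cosh(xZ)/c(x)\to\infty$, so $M/c\to\infty$ by Fatou's lemma.
\end{proof}

From now on, all limits and $O(\cdot)$ terms refer to $h\to0$ and are uniform in
$t\in[0,T]$, unless stated otherwise. We abbreviate $\Co:=\Co(f)$ and
\[
m:=h\bar\gamma_{t,h},\qquad s:=\sqrt h\,\bar\sigma_{t,h},\qquad
\mu:=h\bar\lambda_{t,h},\qquad a:=m/s .
\]
By Assumption \ref{as:coef}, $s$ and $\mu$ are of exact orders $\sqrt h$ and $h$, and
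$a=O(\sqrt h)$. Put
\[
g:=\sum_{k\ge1}\frac{\mu^{k-1}}{k!}f^{*k},\qquad
\rho(y):=\frac{g(sy-m)+g(-sy-m)}2 .
\]
The function $\rho$ is even and nonnegative. Since $f^{*k}\le\sup f$ for every $k$,
\begin{equation}\label{eq:rho}
\rho(y)=\frac{f(sy-m)+f(-sy-m)}2+O(h),\quad\text{uniformly in }y .
\end{equation}
In particular $\rho$ is uniformly bounded. Note that the two arguments of $f$ in
\eqref{eq:rho} have opposite signs when $|y|>|a|$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:qc}}]
Let $\psi^0_{t,h}(B):=\phi_{t,h}(B)+\phi_{t,h}(-B)$. Summing over the values of
$N_{t+h}-N_t$ gives
\[
e^{\mu}L_{t,h}(B;w)=\int_B^\infty\psi^0_{t,h}(u)\,du+w\int_0^B\psi_{t,h}(u)\,du .
\]
Substituting $sy-m$ for the jump size in the convolutions, and using
$\phi(x-y)=e^{-x^2/2}e^{xy}\phi(y)$ and the evenness of $\rho$, we find
\begin{align*}
\psi^0_{t,h}(sx)&=s^{-1}\big[\phi(x-a)+\phi(x+a)\big]
=2s^{-1}e^{-x^2/2}\phi(a)\cosh(ax),\\
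\psi_{t,h}(sx)&=2\mu\int\phi(x-y)\rho(y)\,dy
=2\mu\,e^{-x^2/2}\,\Ex[\cosh(xZ)\rho(Z)] .
\end{align*}
Both functions are continuous. Hence $\partial_BL_{t,h}(sx;w)$ has the sign of
$wR(x)-1$, where
\begin{equation}\label{eq:R}
R(x):=\frac{\psi_{t,h}(sx)}{\psi^0_{t,h}(sx)}
=\frac{s\mu}{\phi(a)}\,\frac{\Ex[\cosh(xZ)\rho(Z)]}{\cosh(ax)}
=\frac{s\mu}{\phi(a)}\,\frac{e^{x^2/2}\,\Ex[\rho(x+Z)]}{\cosh(ax)} .
\end{equation}

Along any sequences $h_n\to0$ and $t_n\in[0,T]$, \eqref{eq:rho} shows that
$\rho(y)\to\Co$ for each $y\ne0$. By dominated convergence,
\[
\Delta=\Ex[(Z^2-a^2)\rho(Z)]\longrightarrow\Co>0 .
\]
So there is $h_0>0$ such that $\Delta>0$ for all $t\in[0,T]$ and $h\le h_0$. The weight
$w$ plays no role in this choice. By Lemma \ref{lem:key}, $R$ increases strictly and
continuously to $\infty$. The theorem follows with
$B^*_{t,h}:=s\min\{x\ge0:wR(x)\ge1\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exp}}]
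By Assumption \ref{as:lip} and the boundedness of $f$, there is $K$ such that
$|f(\pm z)-f(0^\pm)|\le Kz$ for all $z>0$. Thus \eqref{eq:rho} gives
$|\rho(y)-\Co|\le Ks|y|+O(h)$ for $|y|>|a|$. Since $\rho$ is uniformly bounded and
$\Px(|x+Z|\le|a|)\le|a|$, we obtain
\[
\Ex[\rho(x+Z)]=\Co+O\big(\sqrt h\,(1+x)\big),\quad\text{uniformly in }x\ge0 .
\]
Let $x_0:=B^{*2}_{t,h}/s$. Then $e^{-x_0^2/2}=\sqrt{2\pi}\,\Co s\mu$, while
$x_0\to\infty$ and $\sqrt h\,x_0\to0$. Take logarithms in the last expression of
\eqref{eq:R} and use $0\le\log\cosh(ax)\le a^2x^2/2$. Uniformly for $|x-x_0|\le1$,
\begin{equation}\label{eq:logR}
\log R(x)=\frac{x^2-x_0^2}2+\log\frac{\Ex[\rho(x+Z)]}{\Co}+O(hx_0^2)
=\frac{x^2-x_0^2}2+O(\sqrt h\,x_0).
\end{equation}
For small $h$, this is negative at $x_0-1$ and positive at $x_0+1$. As $R$ is
increasing, $x_*:=B^*_{t,h}/s$ lies between these points and satisfies $R(x_*)=1$. Now
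\eqref{eq:logR} at $x_*$ reads $(x_*-x_0)(x_*+x_0)=O(\sqrt h\,x_0)$. Hence
$x_*-x_0=O(\sqrt h)$, which is \eqref{eq:exp}.

With $B=B^*_{t,h}$, the equation $R(x_*)=1$ says that
\[
\frac{e^{-(B-m)^2/(2s^2)}}{\sqrt{2\pi}\,s}\big(1+e^{-2Bm/s^2}\big)=\psi_{t,h}(B).
\]
Since $B-m=s(x_*-a)>0$ for small $h$, taking logarithms and then the positive square
root gives \eqref{eq:fixed}.

Finally, $B^{*2}_{t,h}$ is the value at $(v,\ell)=(\bar\sigma^2_{t,h},\bar\lambda_{t,h})$
of $\{hv[3\log(1/h)-\log(2\pi\Co^2v\ell^2)]\}^{1/2}$. On any compact rectangle in
$(0,\infty)^2$, the gradient of this function is $O(\sqrt{h\log(1/h)})$, so the mean
value theorem gives \eqref{eq:spot}. If $\sigma^2$ and $\lambda$ are $C^1$ near a fixed
$t$, then \eqref{eq:spot} is $O(h^{3/2}\sqrt{\log(1/h)})=o(h)$ at that $t$.
\end{proof}

This completes the proof of both theorems. It remains to justify the refinement in
Remark \ref{rem:sharp}, which was not used above.

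\begin{proof}[\textbf{Proof of \eqref{eq:third}}]
Let $d:=f'(0^+)-f'(0^-)$ and $\varepsilon>0$. There is $K_\varepsilon$ such that
$|f(z)-f(0^\pm)-f'(0^\pm)z|\le\varepsilon|z|+K_\varepsilon z^2$ whenever $\pm z>0$. By
\eqref{eq:rho},
\[
\big|\rho(y)-\Co-\tfrac12ds|y|\big|\le\varepsilon s|y|+2K_\varepsilon s^2y^2+O(h),
\qquad |y|>|a| .
\]
Put $y=x_*+Z$ and take expectations. The event $\{|x_*+Z|\le|a|\}$ contributes
$O(\sqrt h)=o(sx_0)$. Also $\Ex|x_*+Z|=x_0+O(1)$ and $s^2\,\Ex(x_*+Z)^2=o(sx_0)$. As
$\varepsilon$ is arbitrary, $\Ex[\rho(x_*+Z)]=\Co+\frac12dsx_0+o(sx_0)$. The first
equality in \eqref{eq:logR}, at $x=x_*$, then yields $x_*-x_0=-ds/(2\Co)+o(s)$.
Multiplying by $s$ gives \eqref{eq:third}.
\end{proof}

\end{document}
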